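# Real convergence domains of dynamical perturbation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh-Schrödinger series of an eigenvector converges in a disk. Dynamical perturbation theory, which replaces the series by a quadratic iteration, is free of this constraint. Here we ask what constraint takes its place, and find that for the single-vector iteration, real couplings and nonsymmetric perturbations there is almost none. Every bounded open set containing zero is exactly the set of real couplings at which the iteration for the first eigenvector converges, for some real perturbation of diag(1, …, N) with N large. The perturbation can be taken rational when the set is computably enumerable. For convergence to an attracting fixed point, these conditions on a bounded set are also necessary. In particular, there is one rational perturbation for which no algorithm can decide, given a rational coupling, whether the iteration converges in exact arithmetic. In our examples the eigenvector is an attracting fixed point, and its Rayleigh-Schrödinger series converges, throughout a disk containing the prescribed set.

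## I. Introduction

A perturbative method for the eigenvectors of $M=D+\lambda\Delta$ is useful to the extent that one knows for which $\lambda$ it works. For the Rayleigh-Schrödinger (RS) series the answer is classical: it converges in a disk reaching to the nearest singularity of the eigenvector [1]. Kenmoe, Smerlak and Zadorin [2] proposed to iterate instead a quadratic map whose fixed points are eigenvectors. They named the method dynamical perturbation theory (D-PT), and observed that it often converges beyond the RS disk.

Much less is known about the domain that replaces this disk. It contains an explicit neighborhood of zero [2, 3], and experiments show that relaxation can enlarge it [4]. The couplings at which a fixed point loses stability lie on an algebraic curve, and in the $2\times2$ example of [2] this curve bounds the domain. In the $3\times3$ example of the same paper, the numerical domain is eroded near the curve. The authors attribute this to the initial vector leaving the basin of attraction, and close by asking for sharper convergence results.

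In this paper we turn the question around and ask which sets can occur. For a single eigenvector and real $\lambda$, we show that *(i)* the bounded sets on which D-PT converges to an attracting fixed point are exactly the bounded open neighborhoods of zero, and *(ii)* those arising from rational matrices are exactly the computably enumerable ones. The matrices we construct are nonsymmetric and very large.

The closest earlier results concern dynamical systems designed to compute. Polynomial differential equations can simulate Turing machines [5], and an analytic map can have a sink with a non-computable basin [6]. Undecidability has recently been established for orbit problems of polynomial or algebraic maps [7, 8] and for Lyapunov stability [9]. In those works the system is chosen freely. Ours is imposed by the eigenvalue problem: its only nonlinearity is multiplication by one scalar, its initial point is fixed, and $\lambda$ multiplies the whole map. We also determine the convergence set exactly, which is more than undecidability. The main new ingredient is a way for the iteration to suppress its own simulation error.

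## II. Results

### A. Convergence domains

Let $D=\mathrm{diag}(1,\dots,N)$. The single-vector scheme of [2] for the first eigenvector is

$$z^{(k+1)}=F(z^{(k)}),\qquad z^{(0)}=e_1,\qquad F(z)=e_1+\lambda\,\theta\star\big(\Delta z-(\Delta z)^1z\big),\tag{1}$$

where $\star$ is the entrywise product, $\theta^1=0$, and $\theta^m=1/(1-m)$ for $m>1$. Let $\Omega(\Delta)$ be the set of real $\lambda$ for which $z^{(k)}$ converges. Let $\Omega_s(\Delta)$ be the subset where the limit is attracting, meaning that the Jacobian of $F$ there has spectral radius less than 1.

An open set is *computably enumerable* (c.e.) if some algorithm lists rational open intervals, or boxes in the plane, whose union is that set. The set $\Omega_s(\Delta)$ is always open and contains 0, and it is c.e. when $\Delta$ is rational (SI A). Our main result is the converse for bounded sets.

**Theorem.** *For each $0<\delta<1$ there is an $N$ with the following property. For every open set $U$ with $(-\delta,\delta)\subset U\subset(-1,1)$, there is a real $N\times N$ matrix $\Delta$ such that:*

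*(i) $\Omega(\Delta)=\Omega_s(\Delta)=U$.*

*(ii) The RS series of the first eigenvector converges for all complex $|\lambda|\le1$. Its sum is an attracting fixed point of $F$ for all these $\lambda$, and is the limit of $z^{(k)}$ for $\lambda\in U$.*

*(iii) $\Delta$ is rational if $U$ is c.e.*

*Only the first row of $\Delta$ depends on $U$.*

Rescaling $\Delta$ rescales both domains, so the theorem covers every bounded open set containing 0.

### B. Contrast with RS perturbation theory

For rational $\Delta$, a finite RS radius is the modulus of a singular point of an algebraic function over $\mathbb Q$, hence an algebraic number. D-PT behaves very differently.

First, consider the critical coupling $\lambda_{\max}=\sup\{r:[0,r]\subset\Omega_s\}$. Its finite values for rational $\Delta$ are exactly the positive limits of computable increasing sequences of rationals. Necessity holds because $\Omega_s$ is c.e., and sufficiency follows by taking $U=(-r,r)$. Thus $\lambda_{\max}$ can be $\pi$, or a non-computable number.

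Second, within $(-1,1)$ the iteration can fail on exactly a prescribed Cantor set, or any other closed set avoiding 0. By *(ii)* there is no bifurcation of the eigenvector at these couplings, so its multipliers give no warning.

Third, let $U$ be the union of $(-\frac14,\frac14)$ and the intervals $|\lambda-1+2^{-n}|<2^{-n-2}$ for those $n\ge1$ such that the $n$-th Turing machine halts. We obtain **one rational matrix $\Delta$ for which D-PT converges at $\lambda=1-2^{-n}$ if and only if the $n$-th machine halts.**

### C. The iteration as a scalar recurrence

Consider maps of $\mathbb R^{N-1}$ of the form

$$\Phi(X)=\lambda\big(f+AX+\ell(X)\,TX\big),\tag{2}$$

where $\ell$ is a linear form. Suppose that $T=\eta SGS^{-1}$, with $\eta\ne0$ and $G=\mathrm{diag}(1,\frac12,\dots,\frac1{N-1})$. Writing $z=(1,S^{-1}X)$ turns (2), started at $X_0=0$, into (1) with

$$\Delta=\begin{pmatrix}0&\eta\,\ell S\\-G^{-1}S^{-1}f&-G^{-1}S^{-1}AS\end{pmatrix}.\tag{3}$$

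If $T$ and $\eta$ are rational, $S$ can be taken rational. The eigenvalue estimate at step $k$ is $1+\lambda\eta s_k$, where $s_k=\ell(X_k)$. We call $(s_k)$ the *signal*, and set $s_k=0$ for $k\le0$.

With a nilpotent $T$, the signal can be made to obey a polynomial recurrence, as in the realization theory of state-affine systems [10]. Our $T$ must be invertible, and this forces an error. The next lemma (SI B) says that the error is small whenever the signal nearly vanishes once in every $p$ steps.

**Lemma 1.** *Fix $p\ge1$ and a finite list of terms*

$$a\,\lambda^m\prod_{l\in\mathcal L}s_{k-l},\qquad m\ge1,\quad\mathcal L\subset\{1,\dots,m-1\}.$$

*Let $\mathcal R_k$ be the sum of those with $m\le k$. There is a map (2), with $T=T_\eta$ polynomial in $\eta$ and having the simple eigenvalues $\eta/3,\eta/4,\dots$ for $\eta\neq0$, such that*

$$|s_k-\mathcal R_k|\le C\eta\max_{k-\bar m\le i<k}\ \min_{i-p\le i'<i}|s_{i'}|\tag{4}$$

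*whenever $|\lambda|\le1$, $|s_i|\le\Sigma$ for all $i<k$, and $0\le\eta\le\eta_0$. The integer $\bar m$ depends only on the list and $p$. The constants $C$ and $\eta_0>0$ depend also on $\Sigma$, and are uniform for bounded coefficients $a$. The data $f,A,T_\eta$ are rational and independent of the $a$'s, and each entry of $\ell$ is one of the $a$'s or zero.*

### D. A map that sets its own noise level

Fix a c.e. open set $V\subset\mathbb R^2$ that is universal in the following sense (SI A). Every open subset of $\mathbb R$ is a slice $V_\alpha=\{\lambda:(\lambda,\alpha)\in V\}$ with $\alpha\in[-1,1]$, and $\alpha$ can be taken rational if the subset is c.e. Write $\xi=(\lambda,\alpha)$.

Testing whether $\xi\in V$ takes unbounded time and precision, so the test must run with an error that tends to zero. We therefore include a *valve* variable $g$ that controls the error. Norms are maximum norms unless stated otherwise.

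**Proposition 2.** *There are a polynomial map $P$ of $\mathbb R^d$, a rational point $y^*$, two coordinates $c$ and $v$ with $v(y^*)=0$, and $\epsilon_0>0$ as follows. The coefficients of $P$ lie in $\mathbb Q[\xi]$, and all its monomials have degree at least 3 in $y$. Put $g=1-v$. Call a finite or infinite sequence an $\epsilon$-orbit if*

$$y_0=\beta y^*\ \text{ for some }\beta\in[0,1],\qquad|y_{j+1}-P(y_j)|\le\epsilon|g_j|.$$

*For $\xi\in[-1,1]^2$ and $0<\epsilon\le\epsilon_0$, every $\epsilon$-orbit satisfies:*

*(a) $|y_j|\le5$, $\ 0<g_j\le2$, and $1/20\le g_{j+1}/g_j\le20$.*

*(b) If $\xi\in V$ and the sequence is infinite, then $\limsup|y_j|\le6\epsilon$.*

*(c) If $\xi\notin V$ and $\beta\ge3/4$, then $c_j\ge3/4$ for all $j$.*

The proof is in SI C–D. While the test runs, $g$ decays exponentially. If the test succeeds, the other variables collapse and the valve reopens.

### E. Prescribing the domain

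We write the vectors $y_j$ into successive blocks of $p$ values of the signal, and make one value in each block proportional to $g_j$. By (4), the simulation error is then proportional to $g_j$, as Proposition 2 requires. This gives the following (SI E).

**Proposition 3.** *For each $0<\delta<1$ there are a rational $\eta>0$, rational $f,A,T$, and a form $\ell$ with entries in $\mathbb Q[\alpha]$, such that $T$ has the simple eigenvalues $\eta/3,\eta/4,\dots$ and the following holds whenever $|\alpha|\le1$ and $V_\alpha\supset(-\delta,\delta)$.*

*(a) For complex $|\lambda|\le1$, the map (2) has an attracting fixed point $X(\lambda)$. It is holomorphic for $|\lambda|<1$ and satisfies $X(0)=0$ and $\eta|\ell(X(\lambda))|\le1$.*

*(b) For $\lambda\in[-1,1]$, the orbit of 0 converges to $X(\lambda)$ if $\lambda\in V_\alpha$, and does not converge otherwise.*

To deduce the theorem, rescale so that $U\subset(-\frac18,\frac18)$, and choose $\alpha$ with $V_\alpha=U$. Add two coordinates, on which $\ell$ vanishes, obeying

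$$\zeta_{k+1}=\lambda\left[\begin{pmatrix}1\\0\end{pmatrix}+\begin{pmatrix}1&0\\0&\frac12\end{pmatrix}\begin{pmatrix}\eta s_k&-6\\6&\eta s_k\end{pmatrix}\zeta_k\right].$$

The enlarged map has the form (2), and its matrix $T$ has the eigenvalues $\eta,\eta/2,\dots,\eta/(N-1)$. It is therefore D-PT for the matrix (3).

Use the Euclidean norm for $\zeta$. For real $|\lambda|>1$ we have $|\zeta_1|>1$ and $|\zeta_{k+1}|\ge|\lambda|(3|\zeta_k|-1)$, whatever the signal, so the orbit diverges. For $\lambda\in[-1,1]\setminus U$ it fails to converge by (b).

For complex $|\lambda|<1/7$ and $\eta|s|\le1$, the recursion for $\zeta$ is a contraction. Hence $X(\lambda)$ extends to an attracting fixed point of the enlarged map, holomorphic in this disk, and the orbit converges to it for $\lambda\in U$. This fixed point is an eigenvector with $z^1=1$ that equals $e_1$ at $\lambda=0$, so its Taylor series is the RS series. Finally, $\alpha$ enters only through $\ell$, that is, through the first row of (3). ∎

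## III. Discussion

For one eigenvector, the bounded real domains of stable convergence of D-PT have no structure beyond being open and containing zero. For rational matrices they must also be computably enumerable. The erosion seen in [2] can thus be arbitrarily complicated. Sufficient conditions for convergence can still be improved, but no algorithmic criterion is both necessary and sufficient.

Our matrices are contrived, and we have not estimated their size. The result concerns exact arithmetic and does not conflict with the good typical behavior reported in [2, 3]. We have not treated non-real couplings, unbounded sets, or the simultaneous iteration of all $N$ eigenvectors. The most interesting remaining case is that of symmetric $\Delta$, where our construction does not apply because the similarity $S$ is far from orthogonal.

## Supplementary Material

Auxiliary symbols are local to each section. We use two cited theorems. First-order statements about polynomial inequalities with rational coefficients over $\mathbb R$ are decidable [11]. Every c.e. subset of $\mathbb Z^3$ is the projection of the integer zero set of a polynomial with integer coefficients [12].

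### A. Open sets

*Necessity.* Consider an open interval $I$, integers $k,n\geq1$, and a closed ball $\mathcal B$ in the chart $z^1=1$, all given by rational data. Impose the following condition: for every $\lambda\in I$, we have $z^{(k)}\in\mathcal B$, and both $F^{\circ n}$ and $F^{\circ(n+1)}$ map $\mathcal B$ into itself with Lipschitz constant at most $1/2$.

These commuting contractions share their fixed point. It is then an attracting fixed point of $F$ and the limit of the orbit, so $I\subset\Omega_s$. Conversely, by continuity, every point of $\Omega_s$ lies in such an interval. Hence $\Omega_s$ is open. For rational $\Delta$ the condition is decidable [11], so $\Omega_s$ is c.e. Clearly $0\in\Omega_s$.

*The universal set.* This is a standard construction. Enumerate the rational open intervals as $I_1,I_2,\dots$ and the c.e. sets of positive integers as $W_0,W_1,\dots$. Let $O_i$ be the union, over all $a_1,\dots,a_{i-1}\in\{0,1\}$, of the intervals $\frac12+\sum_{l<i}a_l4^{-l}+4^{-i}(\frac12,2)$. Put

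$$V=\bigcup_iI_i\times O_i\ \cup\ \bigcup_n\bigcup_{i\in W_n}I_i\times(-2^{-n},-2^{-n-1}).$$

For $\alpha=\frac12+\sum a_i4^{-i}$ with $a_i\in\{0,1\}$, the slice is $\bigcup_{a_i=1}I_i$. For $\alpha=-3\cdot2^{-n-2}$, it is $\bigcup_{i\in W_n}I_i$.

### B. Realizing a recurrence

We prove Lemma 1. For each term introduce basis vectors $e_1,\dots,e_m$. Add $e_1$ to $f$, and let $\ell(e_m)=a$. For $i<m$, put $T_0e_i=e_{i+1}$ if $m-i\in\mathcal L$, and $Ae_i=e_{i+1}$ otherwise. All other values are zero. With $T=T_0$, the coordinate of $X_k$ along $e_m$ is $\lambda^m\prod_{l\in\mathcal L}s_{k-l}$ for $k\ge m$, and zero before. Thus $s_k=\mathcal R_k$.

To each basis vector $e$ with $T_0e=0$, attach a tail of new vectors $e'_1,\dots,e'_p$, on which $T_0$ now acts as $e\mapsto e'_1\mapsto\dots\mapsto e'_p\mapsto0$. Let $A$ and $\ell$ vanish on the tails. The signal is unchanged, and $T_0$ is a direct sum of nilpotent Jordan blocks, each ending with a tail.

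Distribute the numbers $\eta/3,\eta/4,\dots$ among the blocks. Redefine the image of the last vector of each block so that the block becomes the companion matrix with these eigenvalues. This defines $T_\eta=T_0+O(\eta)$.

Choose $\bar m\geq\max m+p$. Any product of $\bar m$ matrices of the form $A+sT_0$ vanishes, and

$$X_{i+1}=\lambda f+\lambda(A+s_iT_0)X_i+r_i,\qquad|r_i|\le C\eta\,\omega_i,$$

where $\omega_i$ is the largest modulus of a coordinate of $X_i$ along a vector $e'_p$. Consequently

$$X_k=\sum_{n=0}^{\min(k,\bar m)-1}\lambda^{n+1}(A+s_{k-1}T_0)\cdots(A+s_{k-n}T_0)f+O\Big(\eta\max_{k-\bar m\le i<k}\omega_i\Big).\tag{S1}$$

For small $\eta$, induction gives $|X_i|\le C$ for $i\le k$. The value of $\ell$ on the sum in (S1) is $\mathcal R_k$.

It remains to bound $\omega_i$. Writing $e'_0=e$, the tail coordinates obey

$$X_{i+1}(e'_n)=\lambda s_i\big[X_i(e'_{n-1})+O(\eta)X_i(e'_p)\big].$$

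At time $i'+1$, all tail coordinates are $O(|s_{i'}|)$. By induction on $n\le p$, those along $e'_n,\dots,e'_p$ are $O(|s_{i'}|)$ at time $i'+n$. So $\omega_i\le C|s_{i'}|$ for $i-p\le i'<i$, which proves (4). ∎

### C. A differential equation that tests membership

We search for integer zeros of a polynomial and test integrality with trigonometric functions, following Richardson [13]. Noise shifts the phase of a trigonometric function generated by a polynomial equation, a difficulty also noted in [14]. We remove the unknown phase by keeping the search point near zero most of the time.

**Lemma S1.** *There are a vector field $\Psi$ in variables $(Y,w)$, polynomial with coefficients in $\mathbb Q[\xi]$, a rational point $(Y^*,w^*)$, and constants $\epsilon_1>0$, $C$ as follows. Let $\xi\in[-1,1]^2$. Consider a locally Lipschitz curve that starts at $(Y^*,w^*)$ at time $t=1$ and satisfies $|(Y,w)'-\Psi(Y,w)|\le\epsilon_1e^{-t}$ almost everywhere. Then $w>0$ and $|Y|\le Ct^C$. If $\xi\notin V$, then $w\le1$. If $\xi\in V$ and the curve is defined on $[1,\infty)$, then $w$ is unbounded.*

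*A polynomial test.* Consider the triples $(a,q)\in\mathbb Z^2\times\mathbb Z$ with $q\ge1$ such that $V$ contains the closed Euclidean disk of center $a/q$ and radius $3/q$. By compactness and [11], they form a c.e. set. By [12], this set is the projection of the integer zeros of some polynomial $\Pi(a,q,b)$. Put

$$H_0=3\Pi^2+\tfrac12\|q\xi-a\|_2^2.$$

If $\xi\notin V$, then $H_0\ge3$ at every integer point. If $\xi\in V$, taking $q$ large and $a$ nearest to $q\xi$ gives an integer point with $H_0\le1/4$.

Take $2m\ge\deg H_0$ and a rational $\varpi$ slightly below $2\pi$, and set

$$H(x)=(x_1-\varpi)^2+(x_1/\varpi)^{2m}H_0(x_2/x_1,\dots,x_n/x_1).$$

This is a nonnegative polynomial. On the lattice $2\pi\mathbb Z^n$, it is at least 3 everywhere if $\xi\notin V$, and less than $1/2$ somewhere if $\xi\in V$.

*The equations.* Let $B=\deg_xH$, $L=B+2$ and $n_i=1+2Li$. The variables $\tau,r,w$ are real, and $o_i,\zeta_i,Z_i$ are complex, regarded as pairs of real variables. Abbreviate

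$$\chi=1+\tau^{2L}(\mathrm{Re}\,o_0)^2,\qquad x_i=\tau r\,\mathrm{Re}\,o_i,\qquad W=H(x)+\tau^{-1}\sum_i|Z_i|^2.$$

The system is

$$\begin{aligned}&\tau'=1,\qquad o_i'=\mathrm i\,n_i\tau^{n_i-1}o_i\quad(0\le i\le n),\qquad r'=\tau^{4L}(1-\chi r),\\&\zeta_i'=\mathrm i\,\dot x_i\zeta_i,\qquad Z_i'=\mathrm i\,\tau^B\dot x_i\zeta_i\quad(1\le i\le n),\\&w'=1+\tau^{K+1}(1-W)w.\end{aligned}$$

Here $\dot x_i$ is the polynomial obtained by differentiating $x_i$ along the first line, and $K$ is chosen below. Initially $\tau=o_i=\zeta_i=w=1$ and $r=Z_i=0$.

Allow errors of size $e^{-t}/10$. Each equation is affine in its own variable, with coefficients depending on earlier variables. A curve on a finite interval can therefore be continued for all time by an exact solution, and we may assume that it is defined on $[1,\infty)$.

*Asymptotics.* Write $\approx$ for equality up to $O(t^Ce^{-t})$. The constants in this paragraph are uniform in $\xi$ and in the curve. After shifting $t$ by at most $1/10$, we have $\tau\approx t$. Variation of constants gives

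$$o_i\approx c_i\exp(\mathrm it^{n_i}),\qquad\tfrac12\le|c_i|\le2.$$

We have $\chi\ge1$ and $\chi'=O(t^{2L})$. The difference $u=r-1/\chi$ satisfies $u'=-\tau^{4L}\chi u+O(t^{2L})$, so $u=O(t^{-2L})$. Hence $x_i=O(t)$ and $\dot x_i\approx x_i'$.

Variation of constants now gives $\zeta_i\approx C_ie^{\mathrm ix_i}$ with $\frac12\le|C_i|\le2$. Therefore $Z_i'\approx C_it^B(e^{\mathrm ix_i}-1)'$. The integral of $1/\chi$ over $[t,t+1]$ is $O(t^{-L})$, so

$$\int^\infty t^{B-1}|x_i|\,dt\le C\int^\infty t^B\big(\chi^{-1}+t^{-2L}\big)\,dt\le C'.$$

Integration by parts yields

$$Z_i=C_i\,t^B\big(e^{\mathrm ix_i}-1\big)+O(1).\tag{S2}$$

All variables other than $w$ thus grow at most polynomially, and so do their derivatives. Choose $K$ such that $W'=O(t^K)$. The source term in the last equation keeps $w$ positive.

*The case $\xi\notin V$.* Suppose $W<2$ at time $t$. By (S2), $x$ is within $O(t^{1/2-B})$ of the lattice. Since $\nabla H=O(t^{B-1})$ there, we get $H(x)\ge3-O(t^{-1/2})$. This is impossible beyond a uniform time, after which $W\ge2$ and $w'\le2-\tau^{K+1}w$. Hence $w$ is bounded by a uniform integer $w_{\max}$.

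*The case $\xi\in V$.* Fix a lattice point $x^*$ with $H(x^*)<1/2$. Let $t_0$ be a large zero of $\mathrm{Re}(c_0e^{\mathrm it})$. For $i=1,\dots,n$ in turn, choose $t_i\in[t_{i-1},t_{i-1}+2\pi t_0^{-2Li}]$ such that

$$t_i\,\mathrm{Re}\big(c_i\exp(\mathrm it_i^{n_i})\big)=x_i^*.$$

This is possible because the phase makes a full turn on that interval and the amplitude exceeds $|x_i^*|$.

At $t=t_n$ we have $t-t_i=O(t^{-2L(i+1)})$. The left side above has derivative $O(t^{1+2Li})$, so it has moved by $O(t^{1-2L})$. Also $\mathrm{Re}\,o_0=O(t^{-2L})$, whence $r=1+O(t^{-2L})$. Thus $x=x^*+O(t^{1-2L})$, and (S2) gives $Z_i=O(1)$.

It follows that $W<1/2$ at arbitrarily large times $t$. After each of them, $W\le3/4$ on an interval of length $\asymp t^{-K}$. On the first half of this interval $w$ reaches at least a constant times $t^{-K}$. On the second half it is multiplied by at least $e^{c't}$, with $c'>0$. So $w$ is unbounded.

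Dividing $w$ by $w_{\max}$ and taking $\epsilon_1=1/(10w_{\max})$ completes the proof. ∎

### D. From the differential equation to the map $P$

**Lemma S2.** *There are a polynomial map $E$ with coefficients in $\mathbb Q[\xi]$, a coordinate $w$, a rational point $u^*$ with $|u^*|\le1$, and $\epsilon_2>0$ as follows. Let $\xi\in[-1,1]^2$, $u_0=u^*$ and $|u_{j+1}-E(u_j)|\le\epsilon_22^{-j}$. Then $|u_{j+1}|\le4$ whenever $w_0,\dots,w_j\le3$. If $\xi\notin V$, all $w_j\le1$. If $\xi\in V$ and the sequence is infinite, some $w_j>3$.*

*Proof.* Use the coordinates $u=(\kappa,\kappa Y,w)$ and the step $h=\kappa^\gamma$, where $\gamma\ge\max(4,\deg\Psi)$. Define $E$ by

$$\kappa\mapsto\kappa(1-h),\qquad(Y,w)\mapsto(Y,w)+h\Psi(Y,w).$$

This is polynomial in $u$. Let $u^*=(\kappa_0,\kappa_0Y^*,w^*)$ with $\kappa_0>0$ small and rational. Choose $\epsilon_2$ such that $\epsilon_22^{-j}\le(h_0^{-1}+3\gamma j)^{-3}$ for all $j$.

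By induction, the error at step $j$ is at most $h_j^3$, and

$$1-\tfrac32h_j\le\kappa_{j+1}/\kappa_j\le1-\tfrac12h_j,\qquad h_{j+1}^{-1}\le h_j^{-1}+3\gamma.$$

The times $t_j=1+\sum_{i<j}h_i$ therefore tend to infinity. Moreover $\kappa_j\le\kappa_0e^{-(t_j-1)/2}$, so $h_j\le\kappa_0^\gamma e^{-2(t_j-1)}$.

Interpolate $(Y_j,w_j)$ linearly between the times $t_j$. Suppose that this curve satisfies the hypothesis of Lemma S1 up to $t_j$, and that $w_j\le3$. Then $|Y_j|\le Ct_j^C$. The next step differs from an exact Euler step by $O(h_j^2t_j^{C'})$. The defect of the curve on $[t_j,t_{j+1}]$ is thus $O(h_jt_j^{C'})$, which is at most $\epsilon_1e^{-t_{j+1}}$ if $\kappa_0$ is small.

So Lemma S1 applies up to and including the first step with $w_j>3$. For small $\kappa_0$ it also gives $|\kappa_{j+1}Y_{j+1}|\le1$ and $0<w_{j+1}\le w_j+1$. All three claims follow. ∎

*Proof of Proposition 2.* We pass to homogeneous coordinates $(c,\bar u)=(c,cu)$, so that the state can be scaled down without disturbing the test. Take $m\ge\max(3,\deg E)$ and put

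$$\tilde E(c,\bar u)=c^m\big(1,E(\bar u/c)\big).$$

This is a homogeneous polynomial map of degree $m$.

Choose continuous functions $\psi_1,\psi_2$ with values in $[0,1]$. Let $\psi_1$ equal 0 for $c\le1/2$ and 1 for $c\ge3/4$. Let $\psi_2$ equal 1 for $w\le1$ and 0 for $w\ge3$. Put $R_0=c^{-m}\psi_1(c)\psi_2(w)$, where $w$ is read from $\bar u/c$ and $R_0=0$ for $c\le1/2$. By the Weierstrass theorem there is a rational polynomial $R(c,\bar u)$ such that, for all $\xi\in[-1,1]^2$,

$$|R-R_0|\,|\tilde E|\le|(c,\bar u)|/2000\qquad\text{on }|(c,\bar u)|\le10.$$

Let $\phi(c)=0.9\,[1-(1-c^4/16)^n]$, with $n$ so large that $\phi\ge0.87$ on $[\frac12,2]$. Note that $0\le\phi\le0.9$ on $[-2,2]$. Define

$$P(c,\bar u,v)=\big(R\tilde E,\ v^3+\phi(c)(1-v^3)\big),\qquad y^*=(1,u^*,0).$$

All monomials of $P$ have degree at least 3.

We show by induction that $|c_j|\le2$, $|\bar u_j|\le5$ and $-3\epsilon\le v_j<1$. Under these bounds the noise is at most $2\epsilon\le1/200$, and

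$$\big|\,g_{j+1}/g_j-(1-\phi(c_j))(1+v_j+v_j^2)\,\big|\le\epsilon.\tag{S3}$$

This gives the ratio bounds in (a), and $v_{j+1}<1$. Also $v_{j+1}\ge v_j^3-2\epsilon\ge-3\epsilon$.

Call step $j$ *live* if $c_j>1/2$ and $w_j<3$. Suppose that steps $0,\dots,j$ are live. Then (S3) gives $g_i\le2^{-i}$ for $i\le j+1$. The ratios $u_i=\bar u_i/c_i$ satisfy, inductively,

$$|u_{i+1}-E(u_i)|\le10\epsilon\,2^{-i}\qquad(i<j).$$

For $10\epsilon\le\epsilon_2$, Lemma S2 applies to this sequence extended by one exact step, and gives $|E(u_j)|\le4$. The vector $(c,\bar u)_{j+1}$ is within $1/100$ of $\psi_1(c_j)\psi_2(w_j)\,(1,E(u_j))$, so it obeys the claimed bounds.

At a step that is not live, $R_0=0$, and

$$|(c,\bar u)_{j+1}|\le|(c,\bar u)_j|/2000+2\epsilon\le1/100.$$

No later step is live, and eventually $|(c,\bar u)_j|\le3\epsilon$. This completes the proof of (a).

If $\xi\notin V$ and $\beta\ge3/4$, then inductively $w_j\le1$, $\psi_1\psi_2=1$ and $c_{j+1}\ge0.99$. This is (c).

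If $\xi\in V$, Lemma S2 shows that some step is not live. Eventually $\phi(c_j)\le\epsilon$, provided $\epsilon_0$ is small. From then on, (S3) gives $g_{j+1}\ge\frac32g_j$ as long as $v_j\ge1/2$. So $v_j$ falls below $1/2$, after which $|v_{j+1}|\le|v_j|/4+4\epsilon$. This is (b). ∎

### E. Writing the map into the eigenvalue estimates

We prove Proposition 3. All constants are uniform in $\lambda$ and $\alpha$.

*Positions.* Let $q=\deg P$, and put

$$\mathcal S=\{8\cdot2^a:1\le a\le2dq+1\},\qquad p=4\max\mathcal S.$$

The nonzero differences of elements of $\mathcal S$ are distinct modulo $p$. Hence a nontrivial translate of $\mathcal S$ modulo $p$ meets $\mathcal S$ in at most one point. Points of $\mathcal S+p\mathbb Z$ are at least 16 apart.

Group the elements of $\mathcal S$ into consecutive pairs $\sigma_{il}<\sigma'_{il}$, for $i\le d$ and $l\le q$. The largest element $\sigma_*$ is left over and serves as the valve position. The *readings* at time $t$ are

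$$\rho_{il}(t)=\lambda^p\big(s_{t+\sigma'_{il}}-s_{t+\sigma_{il}}\big).$$

Define $\hat P(t)$ by replacing each power $(y^i)^a$ in $P$ by $\rho_{i1}(t)\cdots\rho_{ia}(t)$. Each of its monomials is a product of at least three readings, which involve distinct times.

*Background.* Fix an integer $\Gamma>2\delta^{-p}$. For an integer $n$, put

$$b(\lambda)=\sum_{a>n}\binom{\Gamma n}{a}\lambda^{pa}(1-\lambda^p)^{\Gamma n-a},\qquad\nu=\lambda^{-pn}b,$$

$$J=8\Gamma,\qquad m_0=2\Gamma pn,\qquad\beta=b^J=\lambda^{4m_0}\nu^J.$$

Then $\nu$ is a polynomial in $\lambda^p$ with no constant term and of degree less than $m_0/2$. Since $p$ is even, $b$ is a binomial tail probability for $\lambda\in[-1,1]$, so $0\le\beta\le1$. By Chebyshev's inequality, $\beta\ge3/4$ for $\delta\le|\lambda|\le1$ once $n$ is large.

Let

$$\mu=\nu+\lambda^{m_0+1}+\lambda^{m_0+3}+\lambda^{m_0+5},$$

and let $\mu_k$ be its part of degree at most $k$. The last three terms act as a start code. It is detected by

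$$\Lambda(t)=\lambda^{m_0-p-9}\prod_{a\in\{1,3,5\}}\big(s_{t-2p+a}-s_{t-2p+a-1}\big)\prod_{a=1}^Js_{t-2p-a}.$$

*The recurrence.* Apply Lemma 1 to the terms obtained by expanding

$$\mu+\sum_{i,l}\Big[\lambda^{-p}\hat P^i(k-p-\sigma'_{il})+y^{*i}\Lambda(k-\sigma'_{il})\Big]-s_{k-1}\hat P^v(k-p-\sigma_*).\tag{S4}$$

No term repeats a lag. The terms coming from $\hat P$ have lags less than $2p$ and exponents of $\lambda$ at least $2p$. Those coming from $\Lambda$ have lags less than $3p+J$. Take $n$ so large that $m_0-p-9>3p+J$ and that $m_0$ exceeds all exponents in the $\hat P$ terms. Then all terms are admissible in Lemma 1, and those not belonging to $\mu$ are all present in $\mathcal R_k$ for $k\ge m_0$.

*The solution for $\eta=0$.* Let $\lambda\ne0$ and $k_j=m_0+(j+2)p$. Call $[k_j,k_{j+1})$ the $j$-th *frame*, for $j\ge0$. The *pattern* of a vector $y$ is the frame with these entries:

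- $\mu+\lambda^{-p}y^i$ at each position $\sigma'_{il}$;
- $\mu\,(1-v(y))$ at $\sigma_*$;
- $\mu$ at all other positions, which we call background positions.

We claim that $s_k=\mu_k$ for $k<k_0$, and that frame $j$ is the pattern of $P^{\circ j}(\beta y^*)$. It suffices to check that this signal satisfies the recurrence.

Before $k_0$, the signal changes only at certain multiples of $p$ below $m_0/2$ and at the start code. The readings at a given time $t$ lie in a window of length $p/4$, and their intervals are at least 16 apart. These changes therefore affect at most one reading. If instead the window meets the non-background positions and $t\not\equiv k_0\pmod p$, the translate property again leaves at most one nonzero reading. Thus $\hat P(t)=0$ unless $t=k_j$ for some $j\ge0$, in which case $\hat P(t)=P^{\circ(j+1)}(\beta y^*)$.

Similarly, the three differences in $\Lambda(t)$ are all nonzero only at $t=k_0$, where

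$$\Lambda(k_0)=\lambda^{m_0-p-9}\lambda^{3m_0+9}\nu^J=\lambda^{-p}\beta.$$

Substituting these values in (S4), and using $v(y^*)=0$ in the first frame, proves the claim.

*The fixed point.* Write $\Phi_\eta$ for the map given by Lemma 1, and let $\lambda$ be complex with $|\lambda|\le1$. Put

$$\mathcal N=\lambda(A+\mu T_0),\qquad X^*=\lambda\sum_{a\ge0}\mathcal N^af.$$

Apart from $\mu$, each product in (S4) contains at least three differences of signal values. So (S4) equals $\mu$ on the constant signal $\mu$, and its first derivatives vanish there. By (S1) with $\eta=0$, this says that

$$\ell(X^*)=\mu,\qquad\lambda\,\ell(\mathcal N^aT_0X^*)=0\quad(a\ge0).$$

Thus $X^*$ is fixed by $\Phi_0$. The Jacobian there is $\mathcal N+\lambda(T_0X^*)\ell$. By the rank-one determinant formula it has the same characteristic polynomial as $\mathcal N$, so it is nilpotent.

A fixed iterate of $\Phi_0$ therefore has zero derivative at $X^*$. By compactness there is $r_0>0$ such that, for all small $\eta$, the same iterate of $\Phi_\eta$ is a $\frac12$-contraction of the complex ball $B(X^*,r_0)$ into itself. Its fixed point $X(\lambda)=X^*+O(\eta)$ is holomorphic in $\lambda$. The point $\Phi_\eta(X(\lambda))$ lies in the ball and is fixed by the same iterate, so it equals $X(\lambda)$. This proves (a), and shows that every orbit entering the ball converges to $X(\lambda)$.

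Since $X^*=0$ at $\lambda=0$, there is $\lambda_0\in(0,\delta)$, independent of $\eta$, such that the ball contains 0 for $|\lambda|\le\lambda_0$. This proves (b) for those couplings.

*The solution for small $\eta>0$.* Now let $\lambda$ be real, with $\lambda_0\le|\lambda|\le1$. Define $y_0=\beta y^*$ and $y_{j+1}=\hat P(k_j)$, evaluated on the actual signal. Call frame $j$ *good* if each entry differs from the pattern of $y_j$ by at most $K\eta g_j$.

We show that all frames are good, for $K$ large and then $\eta$ small. Assume $K\eta\le1/2$, and use Lemma 1 with

$$\Sigma=3\sup_{k,\lambda}|\mu_k|+5\lambda_0^{-p}+1.$$

The constants $C$ below, and those implicit in $O(\cdot)$, do not depend on $K$.

Through frame $\bar m$, the signal and the vectors $y_j$ differ by $O(\eta)$ from their values at $\eta=0$. Those values have $g_j\ge20^{-j}$ by Proposition 2(a). So these frames are good if $K$ is large enough.

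Suppose that frames $0,\dots,j$ are good, with $j\ge\bar m$. For $a\le j$, the readings at $k_a$ are within $2K\eta g_a$ of the coordinates of $y_a$. By induction on $a$, the sequence $y_0,\dots,y_{j+1}$ is a $CK\eta$-orbit, and we may assume $CK\eta\le\epsilon_0$. Write $g=g_{j+1}$. By Proposition 2(a), the valve variables of all frames entering (4) and (S4) during frame $j+1$ are $O(g)$, and the patterns are bounded by $\Sigma-1$.

Go through frame $j+1$ in order of time, assuming the required bound for its earlier entries. There are three sources of deviation from the pattern.

1. *The error (4).* Any $p$ consecutive times include a valve position, where the signal is $O(g)$. So this error is $O(\eta g)$.

2. *Unaligned products.* These are the terms $\Lambda(t)$, and the terms $\hat P(t)$ with $t\ne k_j$. Each of their monomials contains at least two differences of background entries. They are therefore $O((K\eta g)^2)$.

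3. *The valve.* The aligned terms $\hat P(k_j)=y_{j+1}$ produce the pattern exactly, except for the quantity $(s_{k-1}-\mu)v_{j+1}$ at the valve position. Time $k-1$ is a background position of the same frame, so $s_{k-1}-\mu$ has just been bounded by the first two items.

The total deviation is at most $C\eta g\,(1+K^2\eta)$. Choose $K\ge2C$, and then a rational $\eta\le K^{-2}$ small enough for all the preceding conditions. Frame $j+1$ is then good.

Thus $(y_j)$ is an infinite $CK\eta$-orbit. If $\lambda\in V_\alpha$, Proposition 2(b) gives $\limsup|s_k-\mu|=O(K\eta)$. By (S1), $X_k=X^*+O(K\eta)$ for large $k$. For small $\eta$ the orbit enters $B(X^*,r_0)$, and so converges to $X(\lambda)$.

If $\lambda\notin V_\alpha$, then $|\lambda|\ge\delta$ and $\beta\ge3/4$. Proposition 2(c) gives $c_j\ge3/4$ for all $j$. For small $\eta$, every frame then contains two signal values that differ by at least $1/2$, so the orbit does not converge. This proves (b). ∎
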